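# Rare Categories and the Limits of Uniform Learning under Prior Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pęski (2011) shows that, given sufficient data, one categorization algorithm eventually predicts like the Bayesian under every symmetric prior over objects and properties. This paper asks when any rule can do so at a speed that does not depend on the prior. Suppose that the questions are fixed in advance, and that the average number of observations per object or property dominates the logarithm of the largest such number. Then uniform convergence is possible if and only if, for all but a vanishing fraction of the first $t$ questions, the object and the property occur at most $(1+o(1))\log_2 t$ times in total. I also find the asymptotic minimax logarithmic regret whenever each object occurs $a$ times, each property occurs $b$ times, and $a,b\to\infty$. For $a=b$ it is $\left(1-\frac{\log_2 t}{2a}\right)_+^2$ bits per question. A single categorization algorithm attains all the upper bounds.

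## 1. Introduction

A decision maker (DM) is asked, period after period, whether some object has some property. She learns each answer after making her forecast. She knows that the answers come from a distribution that treats all objects alike and all properties alike, but she does not know which one. Pęski (2011) proves that this ignorance is harmless in the long run. If the number of observations per object or property diverges, a DM who categorizes makes, on average, the same forecasts as a Bayesian who knows the distribution.

In that theorem one rule serves every distribution, but the time it needs may depend on the distribution. For a DM who fears the worst case, the difference matters. She wants a date by which she will be close to the Bayesian whatever the distribution is. I say that a rule with such a guarantee *merges uniformly*.

One might expect the guarantee to require more observations per object. In fact, it requires that there be few.

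> **Argument 1.** Suppose that the average number of observations per object or property dominates the logarithm of the largest such number. Then uniform merging is possible exactly when the object and the property in a typical question occur, in total, at most $(1+o(1))\log_2t$ times among the first $t$ questions.

Repeated observations help the Bayesian as well as the DM. They allow him to recognize members of very rare categories. He knows how two rare categories interact, whereas the DM has never seen them together. Above the threshold, no rule has any rate of convergence, even if constants may depend on the distribution (Corollary 1).

The second result measures the Bayesian's advantage.

> **Argument 2.** Suppose that every object occurs $a$ times and every property $b$ times. As $a,b\to\infty$, the minimax regret is an explicit function of $a$, $b$ and $t$. It does not depend on which objects are paired with which properties.

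Thus rare categories are asymptotically the worst that a symmetric environment can do on such data. The upper bounds in both arguments are attained by one categorization algorithm, which needs no advance knowledge of the questions or the horizon. Section 4 states the results, and the appendices contain the proofs.

## 2. Related literature

The model and the benchmark come from Pęski (2011). His proof combines the representation of Aldous (1981) and Hoover (1982) with the entropy approach to merging of Lehrer and Smorodinsky (1996). It gives neither a rate nor a lower bound. The gap between his criterion and mine corresponds to the gap between weakly and strongly universal codes (Davisson (1973)). Shields (1993) proves that no universal rate exists for stationary ergodic sources, and Corollary 1 is a conclusion of the same kind.

Bhatt, Wang, Wang, and Wang (2020) give universal codes for block models with boundedly many blocks. Montanari and Weiner (2023) study the compression of complete tables with finitely many latent classes. Herbster, Pasteris, and Pontil (2016) bound the mistakes of an online matrix predictor in terms of the margin complexity of the matrix. These guarantees depend on the complexity of the environment, which is unrestricted here.

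The closest lower bounds concern estimation. Gao, Lu, and Zhou (2015), Klopp, Tsybakov, and Verzelen (2017), and McMillan and Smith (2016) use large families of block matrices. The last two papers show that a block model cannot be estimated once the number of pairs of blocks reaches the expected number of edges. I borrow the random block matrix from this literature. However, a model that is hard to estimate need not cause regret, because the Bayesian does not observe the category of any object either. The sharp bounds below need common categories alongside the rare ones. I know of no earlier result that locates the threshold or the minimax regret for the class of all symmetric distributions.

Several ingredients are standard. The algorithm is a variant of the infinite relational model of Kemp, Tenenbaum, Griffiths, Yamada, and Ueda (2006), with category weights modelled on the integer codes of Elias (1975). Bounding regret below by mutual information goes back at least to Davisson (1973). Replacing a distribution of types by a sample is the soft covering idea of Wyner (1975) and Han and Verdú (1993). For the passage from couplings to entropy, see Polyanskiy and Wu (2016). The main new step in the upper bound is the deletion procedure of Appendix D.

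## 3. Symmetry and uniform merging

### 3.1. Model of learning

Let $X^1$ be a countably infinite set of *objects* and $X^2$ a countably infinite set of *properties*. Elements of either set are *features*, and elements of $X^1\times X^2$ are *instances*. A state of the world assigns an outcome in $\{0,1\}$ to each instance. A distribution $\omega$ over states is *symmetric* if it is invariant under separate permutations of $X^1$ and $X^2$. All suprema over $\omega$ range over symmetric distributions. Logarithms have base 2, and $z_+=\max(z,0)$.

An *instance process* is a fixed sequence $x_1,x_2,\ldots$ of distinct instances. Its period-$t$ *design* is $G_t=\{x_1,\ldots,x_t\}$, viewed as a bipartite graph. I use the following notation, in which the dependence on $t$ is suppressed:

- $n_1$ and $n_2$ are the numbers of objects and properties in $G_t$, and $n=n_1+n_2$.
- $\deg w$ is the number of instances in $G_t$ that involve feature $w$.
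- $\Delta_1$ and $\Delta_2$ are the largest degrees of an object and of a property, and $\Delta=\max(\Delta_1,\Delta_2)$.

Pęski's *sufficient data condition* is that $t/n\to\infty$.

### 3.2. Distance and regret

A *learning rule* $l$ uses the past observations and the current instance to produce a probability $l(j)$ that the period-$j$ outcome is 1. Let $l_\omega$ be the Bayesian rule for $\omega$, and define
$$\operatorname{dist}_t(l,\omega)=\frac1tE_\omega\sum_{j\le t}|l(j)-l_\omega(j)|.$$
By Theorem 1 of Pęski (2011), under the sufficient data condition his adaptive categorization algorithm satisfies $\operatorname{dist}_t\to0$ for each $\omega$.

**Definition 1.** Rule $l$ *merges uniformly* if $\sup_\omega\operatorname{dist}_t(l,\omega)\to0$.

Multiplying the forecasts of $l$ gives a distribution $Q_l$ on $\{0,1\}^{G_t}$. Let $\omega_t$ be the marginal of $\omega$ on this set, and let $D$ denote relative entropy. The *regret* and the *minimax regret* are
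$$R_t(l,\omega)=\frac1tD(\omega_t\|Q_l),\qquad V_t=\inf_l\sup_\omega R_t(l,\omega).$$
The regret is the DM's expected excess logarithmic loss per period. Always forecasting $1/2$ shows that $V_t\le1$. The next lemma, proved in Appendix A, links the two criteria.

**Lemma 1.** *For every rule $l$ and every $\omega$, $\operatorname{dist}_t(l,\omega)\le\sqrt{R_t(l,\omega)}$. Moreover, $\sup_\omega\operatorname{dist}_t(l,\omega)\ge V_t^2/144$.*

### 3.3. Examples

Both of the following processes satisfy the sufficient data condition.

**Example 1 (Moving catalogue).** Fix $c>0$. Customers $i=1,2,\ldots$ arrive in turn, and customer $i$ rates the movies $j$ with $i\le j\le i+c\log i$. In all but $o(t)$ instances, both features have degree $(c+o(1))\log t$.

**Example 2 (Growing survey).** Start with two objects and one property. Add objects one at a time, asking about all current properties of each. Whenever the number of objects has doubled, add a property and ask about it for all current objects. Here $t/n\sim\log t$.

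## 4. Categorization and its limits

### 4.1. Categorization algorithm

On each side, arrange the categories into disjoint *levels* $m=1,2,\ldots$, where level $m$ contains $2^m$ categories. A *cell* is a pair of an object category and a property category. Define a symmetric distribution $\omega^*$ as follows:

1. Each feature independently draws level $m$ with probability $1/(m(m+1))$, and then a uniform category from that level.
2. Each cell independently draws a uniform number from $[0,1]$.
3. Given these draws, outcomes are independent, and each equals 1 with the probability attached to its cell.

Let $l^*=l_{\omega^*}$. Pęski's algorithm draws one number of categories for all features. Under $l^*$, each feature has its own resolution.

### 4.2. When merging is uniform

**Definition 2.** An instance process is *light* if, for every $\varepsilon>0$,
$$\frac1t\#\{(u,v)\in G_t:\ \deg u+\deg v>(1+\varepsilon)\log t\}\to0.$$

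**Theorem 1.**

*(i) If the process is light and satisfies the sufficient data condition, then $\sup_\omega R_t(l^*,\omega)\to0$. Hence $l^*$ merges uniformly.*

*(ii) If the process is not light and satisfies*
$$\frac{t}{n\log(2\Delta)}\to\infty,\tag{4.1}$$
*then $\limsup_tV_t>0$. Hence no rule merges uniformly.*

Condition (4.1) implies the sufficient data condition. Under (4.1), therefore, lightness is necessary and sufficient. In Example 1, uniform merging is possible if and only if $c\le1/2$.

Without (4.1), a cruder bound remains.

**Proposition 1.** *There is an absolute constant $C$ such that, for every process and every $t$,*
$$V_t\ge1-\frac{n\log t}{t}-C\sqrt{n/t}.$$

In particular, uniform merging fails if $t/n\ge(1+\varepsilon)\log t$ infinitely often, for some $\varepsilon>0$.

The distributions behind these lower bounds depend on $t$, as Pęski's theorem says they must. Mixing them gives a single distribution under which learning is arbitrarily slow.

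**Corollary 1.** *Suppose that $\limsup_tV_t>0$. For every rule $l$ and every positive sequence $\varepsilon_t\to0$, there is a symmetric $\omega$ such that $\limsup_t\operatorname{dist}_t(l,\omega)/\varepsilon_t=\infty$.*

*Proof.* By Lemma 1, there are $c>0$, dates $t_j\ge4j/c^2$ and symmetric distributions $\omega^j$ such that $\operatorname{dist}_{t_j}(l,\omega^j)\ge c$ and $\varepsilon_{t_j}\le4^{-j}$. Let $\omega=\sum_{j\ge1}2^{-j}\omega^j$. Then $R_t(l_\omega,\omega^j)\le j/t$, so $\operatorname{dist}_{t_j}(l_\omega,\omega^j)\le c/2$. Under $\omega^j$, the expected average distance between $l$ and $l_\omega$ up to date $t_j$ is thus at least $c/2$. Hence $\operatorname{dist}_{t_j}(l,\omega)\ge2^{-j}c/2$. □

### 4.3. Minimax regret

A design is *$(a,b)$-balanced* if each of its objects has degree $a$ and each of its properties has degree $b$. Define
$$F=\{(r,s):\ r\ge\log b,\ \ s\ge\log a,\ \ r+s\ge\log t\},$$
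$$\Phi(a,b,t)=\max_{(r,s)\in F}\Big(1-\frac ra\Big)_+\Big(1-\frac sb\Big)_+.$$

**Theorem 2.** *There is an absolute constant $C$ such that, whenever $G_t$ is $(a,b)$-balanced with $a\le b$,*
$$\Phi(a,b,t)-Ca^{-1/2}\ \le\ V_t\ \le\ \sup_\omega R_t(l^*,\omega)\ \le\ \Phi(a,b,t)+Ca^{-1/4}.$$

The case $a>b$ follows by exchanging objects and properties. In two cases the formula is particularly simple:

| Design | $\Phi$ |
|---|---|
| Equal degrees, $a=b$ | $\left(1-\frac{\log t}{2a}\right)_+^2$ |
| Complete table, $t=ab$ | $\left(1-\frac{\log b}{a}\right)_+\left(1-\frac{\log a}{b}\right)_+$ |

Example 2 passes through complete tables with $a\le\log b$ and $a\to\infty$, at dates whose successive ratios tend to 1. At these dates $\Phi=0$. Since $tR_t$ is nondecreasing in $t$, rule $l^*$ merges uniformly, although the process is not light. Hence (4.1) cannot be replaced by the sufficient data condition in Theorem 1(ii). The example also shows that the threshold $t/n\sim\log t$ given by Proposition 1 cannot be lowered by a constant factor.

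### 4.4. Intuition

Take $a=b$. Let a fraction $p$ of the features on each side be spread over somewhat more than $\sqrt t$ rare categories. Put the rest into a few common categories, and fill the table of categories with fair coin flips. A rare feature meets about $(1-p)a$ common ones. If $(1-p)a\approx\frac12\log t$, these meetings reveal its category to someone who knows the table. The fraction $p^2$ of instances with two rare features then costs the Bayesian nothing more. Each of them costs the DM one bit, since its cell almost never recurs. This gives the first line of the table above.

For the upper bound, observe that a type whose outcomes are unsurprising can be imitated by a small sample of exemplars. A type whose outcomes are surprising may be hard to imitate, but it is also costly for the Bayesian. The proof deletes the most surprising types until the rest can be imitated, and charges the DM one bit for each deleted instance. If the two sides are deleted at the right relative speed, her net loss is at most $\Phi$ per period, up to the error term.

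## 5. Extensions

The lower bounds apply to all rules, including Pęski's algorithm. The upper bounds are proved only for $l^*$, and I do not claim that his algorithm attains them. I also make no claim about the cost of computing $l^*$. Two questions remain open here: the exact minimax regret of unbalanced designs, and a characterization of uniform merging when (4.1) fails.

## Appendix A. Proof of Lemma 1

The first claim follows from the chain rule for relative entropy, Pinsker's inequality and Jensen's inequality.

For the second, take $\varepsilon>\sup_\omega\operatorname{dist}_t(l,\omega)$. It suffices to show that $V_t\le12\sqrt\varepsilon$, and this is trivial unless $\varepsilon\le1/4$. Replace each forecast $q$ of $l$ by the nearest point $q'$ of $[\sqrt\varepsilon,1-\sqrt\varepsilon]$. If the Bayesian forecast is $p$, the one-period relative entropy is at most
$$\frac{(p-q')^2}{q'(1-q')\ln2}\le\frac{4(|p-q|+\varepsilon)}{\sqrt\varepsilon\,\ln2}.$$
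Averaging shows that the modified rule has regret at most $8\sqrt\varepsilon/\ln2\le12\sqrt\varepsilon$ under every $\omega$. □

## Appendix B. Lower bounds

Write $H$ for entropy, $I$ for mutual information, and $-i$ for the side opposite to side $i$.

### B.1. Rare and common categories

**Lemma 2.** *For $i=1,2$, take $p_i\in[0,1]$, an integer $K_i\ge1$, and a set $U_i$ of side-$i$ features of $G_t$. Let $e$ be the number of instances of $G_t$ in $U_1\times U_2$, and let*
$$\kappa=\frac{\Delta_2}{K_1}+\frac{\Delta_1}{K_2}+\frac t{K_1K_2}.$$
*Then*
$$tV_t\ge p_1p_2e-\sum_{i}p_i\sum_{w\in U_i}\big(\log K_i-(1-p_{-i})\deg w\big)_+-\kappa t-3\sqrt{nt}-\sum_{i:\,p_i<1}n_i(1+2\log\Delta_{-i}).$$

*Proof.* Give side $i$ a set of $K_i$ rare categories and a set of $\Delta_{-i}^2$ common ones. Each side-$i$ feature independently takes a uniform rare category with probability $p_i$, and a uniform common category otherwise. Let $c$ be the resulting assignment. Let $T$ be an independent table of independent fair bits, indexed by pairs of categories. The outcome of $(u,v)$ is $T(c(u),c(v))$, and $Y$ is the vector of outcomes on $G_t$.

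Each value of $T$ defines a symmetric distribution. For any $Q$, the expected relative entropy of the law of $Y$ given $T$ with respect to $Q$ is at least $I(T;Y)$. Hence $tV_t\ge I(T;Y)$.

Let $Z$ record which features of $G_t$ are rare, together with the categories of the common ones. Then $H(Z)$ is at most the last sum in the lemma. Call a feature *active* if it is rare and belongs to $U_1\cup U_2$. Let $Y'$ collect the outcomes of instances with one active and one common feature. Let $Y''$ collect those with two active features. Then
$$I(T;Y)\ge I(T;Y\mid Z)-H(Z)\ge H(Y',Y''\mid Z)-H(Y',Y''\mid T,Z)-H(Z).\tag{B.1}$$
Given $T$ and $Z$, the categories of the active features determine $Y'$ and $Y''$. Therefore
$$H(Y',Y''\mid T,Z)\le\sum_ip_i|U_i|\log K_i.\tag{B.2}$$
Let $T'$ consist of the entries of $T$ that involve a common category. Since $(c,T')$ determines $(Z,Y')$,
$$H(Y',Y''\mid Z)\ge H(Y'\mid Z,T')+H(Y''\mid c,T').\tag{B.3}$$

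*The first term of (B.3).* Given $(Z,T')$, the vector $Y'$ splits into independent strings, one for each active feature. Consider an active $w\in U_i$, and let $N_w$ be the number of distinct common categories among its neighbors. Averaged over $T'$, the collision probability of its string is at most $1/K_i+2^{-N_w}$. Entropy is at least minus the logarithm of the collision probability. By Jensen's inequality, the string therefore has average entropy at least
$$\min(\log K_i,N_w)-1=\log K_i-(\log K_i-N_w)_+-1.$$

The number of common neighbors of $w$ has mean $(1-p_{-i})\deg w$ and standard deviation at most $\frac12\sqrt{\deg w}$. The expected number of pairs of neighbors that share a common category is at most $1/2$. Hence
$$E(\log K_i-N_w)_++1\le\big(\log K_i-(1-p_{-i})\deg w\big)_++2\sqrt{\deg w}.$$
The variable $N_w$ is independent of whether $w$ is rare, and $\sum_w2\sqrt{\deg w}\le2\sqrt{2nt}$. Thus
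$$H(Y'\mid Z,T')\ge\sum_ip_i\sum_{w\in U_i}\Big[\log K_i-\big(\log K_i-(1-p_{-i})\deg w\big)_+\Big]-3\sqrt{nt}.$$

*The second term of (B.3).* This term equals the expected number of distinct cells occupied by instances with two active features. Fix such an instance and its cell. Another instance falls in the same cell with probability at most $1/K_1$ if it has the same property, at most $1/K_2$ if it has the same object, and at most $1/(K_1K_2)$ otherwise. So the fixed instance is alone in its cell with probability at least $1-\kappa$. Hence
$$H(Y''\mid c,T')\ge p_1p_2e-\kappa t.$$

Combining these two bounds with (B.1)–(B.3) proves the lemma. □

### B.2. Proof of Theorem 1(ii)

There is $\varepsilon\in(0,1]$ such that, for infinitely many $t$, at least $\varepsilon t$ instances satisfy $\deg u+\deg v>(1+\varepsilon)\log t$. Consider such a $t$. Put $\Lambda=(1+\varepsilon/2)\log t$ and $J=\lceil3/\varepsilon\rceil$.

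Each of these instances has $\deg u+\deg v>(1+1/J)\Lambda$. So, for some $j\in\{0,\ldots,J\}$, it has $\deg u\ge(j/J)\Lambda$ and $\deg v\ge(1-j/J)\Lambda$. By the pigeonhole principle, there are $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2=1$ such that the sets
$$U_i=\{w\text{ on side }i:\ \deg w\ge\lambda_i\Lambda\}$$
span $e\ge\varepsilon t/(J+1)$ instances.

Apply Lemma 2 with $K_i=\lceil\Delta^2t^{\lambda_i}\rceil$ and $p_1=p_2=p$, where $1-p=1/(1+\varepsilon/2)$. Then $\kappa\le3/\Delta$, and each positive part in the lemma is at most $1+2\log\Delta$. By (4.1), $n\log(2\Delta)=o(t)$ and $\Delta\ge t/n\to\infty$. Along the chosen dates, therefore,
$$V_t\ge\frac{p^2\varepsilon}{J+1}-o(1).$$
Lemma 1 now rules out uniform merging. □

### B.3. Proof of Proposition 1

The bound is trivial if $n>t$. Otherwise apply Lemma 2 with $p_1=p_2=1$ and $K_1=K_2=\lceil t^2/n\rceil$, letting $U_i$ contain all side-$i$ features. Then $\kappa\le3n/t$, and
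$$n\log K_i\le n\log t+n(1+\log(t/n))=n\log t+O(\sqrt{nt}).\qquad\square$$

### B.4. Proof of the lower bound in Theorem 2

Assume that $\Phi>0$, and let $(r,s)\in F$ attain it. Apply Lemma 2, with $U_i$ containing all side-$i$ features, to
$$p_1=1,\qquad p_2=1-r/a,\qquad K_1=\lceil a2^r\rceil,\qquad K_2=\lceil a2^s\rceil.$$
The three constraints that define $F$ give $\kappa\le3/a$. The positive part in the lemma is at most $1+\log a$ for an object, and at most $s+1+\log a$ for a property. Since $n_2=t/b\le n_1=t/a$,
$$V_t\ge p_2(1-s/b)-O(a^{-1/2})=\Phi-O(a^{-1/2}).\qquad\square$$

## Appendix C. Approximation by categories

### C.1. Representation

A *kernel* is a measurable function $W:[0,1]^2\to[0,1]$. Give each object $u$ and each property $v$ independent uniform *types* $\xi_u$ and $\eta_v$. Given the types, draw the outcomes independently, with probabilities $W(\xi_u,\eta_v)$. Let $P_W$ be the resulting law on the design, and let $H(W)$ be its entropy.

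By the Aldous–Hoover theorem, every symmetric distribution is a mixture of distributions generated by kernels (Kallenberg (2005), Corollary 7.23). Relative entropy is convex. It therefore suffices to bound $D(P_W\|Q^*)$ uniformly in $W$, where $Q^*=Q_{l^*}$.

A *level map* $m$ assigns a level to each feature of the design. A *table* $\rho$ assigns a probability to each cell. Let $P_{m,\rho}$ be the law of the outcomes under $\omega^*$, given the levels $m$ and the table $\rho$.

For two laws on $\{0,1\}^{G_t}$, let $\bar d$ be the least expected fraction of differing coordinates over all couplings. This is a metric.

### C.2. Three lemmas

The first lemma bounds the price of not knowing $m$ and $\rho$.

**Lemma 3.** *Suppose that, under every assignment of categories with levels $m$, the instances occupy at most $N$ cells. Then, for all $\rho$ and $y$,*
$$-\log Q^*(y)\le-\log P_{m,\rho}(y)+2\sum_w\log(m(w)+1)+2\sqrt{Nt}.$$

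*Proof.* The level map has prior probability at least $\prod_w(m(w)+1)^{-2}$. Fix an assignment. A cell with $j$ outcomes, of which $i$ are ones, contributes the factor
$$\int_0^1z^i(1-z)^{j-i}dz=\frac1{(j+1)\binom ji}\ge\frac1{j+1}\max_zz^i(1-z)^{j-i}.$$
Over the occupied cells, $\sum\log(j+1)\le2\sum\sqrt j\le2\sqrt{Nt}$. Now average over assignments. □

Let $h$ be the binary entropy function, and let $\psi(\varepsilon)=2\varepsilon\log(1/\varepsilon)+h(2\varepsilon)$.

**Lemma 4.** *If $0<\varepsilon\le1/4$ and $\bar d(P_W,P_{m,\rho})\le\varepsilon$, then $D(P_W\|P_{m,\rho'})\le t\psi(\varepsilon)$ for the table $\rho'=\varepsilon+(1-2\varepsilon)\rho$.*

*Proof.* Flipping each outcome independently with probability $\varepsilon$ turns $P_{m,\rho}$ into $P_{m,\rho'}$. So we can couple $Y\sim P_W$ and $\tilde Y\sim P_{m,\rho'}$ with at most $2\varepsilon t$ expected disagreements. Changing one coordinate changes $-\log P_{m,\rho'}$ by at most $\log(1/\varepsilon)$. Hence
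$$E[-\log P_{m,\rho'}(Y)]\le H(\tilde Y)+2\varepsilon t\log(1/\varepsilon).$$
Finally, $H(\tilde Y)\le H(Y)+H(Y\oplus\tilde Y)\le H(Y)+th(2\varepsilon)$. □

An *object experiment of length $k$* draws independent uniform types $\xi$ and $\eta=(\eta_1,\ldots,\eta_k)$. It then draws a string $Y$ of conditionally independent outcomes with probabilities $W(\xi,\eta_i)$. The experiment has *$(\lambda,\delta)$-lists* if there are sets $\mathcal L(\eta)\subseteq\{0,1\}^k$, measurable in $\eta$, such that
$$|\mathcal L(\eta)|\le2^\lambda\quad\text{and}\quad\Pr(Y\notin\mathcal L(\eta))\le\delta.$$
Property experiments are defined symmetrically.

The set of all strings always provides $(k,0)$-lists. Lists pass to shorter experiments: fix the surplus types at values that do not increase the failure probability, and project.

**Lemma 5.** *Let $g>0$. Suppose that, for every feature $w$, the experiment of length $\deg w$ on its side has $(m(w)-g,\delta)$-lists. Suppose also that one of the following holds:*

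*(a) $m(v)\ge\deg v+g$ for all properties $v$;*

*(b) $m(u)\ge\log\Delta_2+g$ for all objects $u$.*

*Then $\bar d(P_W,P_{m,\rho})\le2\delta+3\cdot2^{-g/2}$ for some table $\rho$.*

*Proof.* First consider a mixture $\bar P=\int_0^1P_z\,dz$ of laws on a finite set. Let $\hat P$ be the average of $P_z$ over $K$ independent uniform points. The variable $\hat P(y)$ has mean $\bar P(y)$ and variance at most $\bar P(y)/K$. For any set $\mathcal L$, the Cauchy–Schwarz inequality bounds the expected total variation distance:
$$E\sum_y(\bar P(y)-\hat P(y))_+\le\bar P(\mathcal L^c)+\sqrt{|\mathcal L|/K}.\tag{C.1}$$

Give every category an independent uniform type, called its *exemplar*. Define $\rho$ by evaluating $W$ at pairs of exemplars. Given the exemplars, define an intermediate law $P'$ as follows. Each object uses the exemplar of a uniform category from its level, while each property uses a fresh uniform type.

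*From $P_W$ to $P'$.* Condition on the exemplars and on the types of the properties. Under both laws, the strings of different objects are independent. Couple each pair of strings optimally. By (C.1), the unconditional probability that a given pair differs is at most $\delta+2^{-g/2}$. Thus
$$E\bar d(P_W,P')\le\delta+2^{-g/2}.$$

*From $P'$ to $P_{m,\rho}$.* Condition on the exemplars and on the categories of the objects. Under both laws, the strings of different properties are independent. In case (a), apply (C.1) with the set of all strings. This gives $E\bar d(P',P_{m,\rho})\le2^{-g/2}$.

In case (b), call an instance $(u,v)$ *repeated* if another neighbor of $v$ has the same category as $u$. This has probability at most $\Delta_22^{-m(u)}\le2^{-g}$. For each $v$, couple the unrepeated parts of its two strings optimally, and extend the coupling to the remaining entries. Given only the objects' categories, the object types in the unrepeated part are independent and uniform. They are also independent of the property exemplars. So the lists apply, and (C.1) gives
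$$E\bar d(P',P_{m,\rho})\le\delta+2^{-g/2}+2^{-g}.$$

By the triangle inequality, some realization of the exemplars satisfies the claim. □

### C.3. Proof of Theorem 1(i)

Fix $\varepsilon\in(0,1/24)$ and an integer $g$ with $3\cdot2^{-g/2}\le\varepsilon$. In this proof, degrees always refer to $G_t$.

Remove the instances with $\deg u+\deg v>(1+\varepsilon)\log t$. In addition, let each feature $w$ select $\lfloor2\varepsilon\deg w\rfloor$ of its instances for removal. Call the remaining design $G'$. For large $t$, lightness implies that at most $5\varepsilon t$ instances are removed. Set
$$m(w)=\deg w-\lfloor2\varepsilon\deg w\rfloor+g.$$

For any $W$, Lemma 5(a) applies on $G'$ with $\delta=0$. Extending the coupling to $G_t$ gives $\bar d(P_W,P_{m,\rho})\le6\varepsilon$.

Every instance of $G'$ satisfies $m(u)+m(v)\le\Lambda$, where $\Lambda=(1-\varepsilon)\log t+2g+2$. Such instances occupy at most $\Lambda^22^\Lambda=o(t)$ cells. So $G_t$ occupies at most $6\varepsilon t$ cells for large $t$. By concavity and the sufficient data condition,
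$$\sum_w\log(m(w)+1)\le n\log(2t/n+g+1)=o(t).$$
Lemmas 3 and 4 now give
$$\limsup_t\ \sup_W\frac1tD(P_W\|Q^*)\le\psi(6\varepsilon)+2\sqrt{6\varepsilon}.$$
Let $\varepsilon\to0$, and apply Lemma 1. □

## Appendix D. Proof of the upper bound in Theorem 2

Throughout, $G_t$ is $(a,b)$-balanced with $a\le b$. Thus $n\le2t/a$ and $t\ge a^2$. All implied constants are absolute. Put $\alpha=a^{2/3}$ and $\beta=b^{2/3}$.

Lemma 3, with $m\equiv1$ and $\rho\equiv1/2$, gives
$$-\log Q^*(y)\le t+2n+4\sqrt t\le t+8t/a\quad\text{for all }y.\tag{D.1}$$
In particular, we may assume that $a$ exceeds a large absolute constant.

### D.1. Deleting surprising types

To *delete* a set $A$ of object types is to set $W=0$ on $A\times[0,1]$. Write $W^A$ for the resulting kernel. The next lemma says that either short lists exist or a deletion removes much entropy.

**Lemma 6.** *For every kernel $W$ and every $\mu\in[0,1]$, there are $r\in[0,a]$ and a set $A$ of measure $\mu$ such that:*

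*(i) $H(W)-H(W^A)\ge n_1(\mu r-2)$;*

*(ii) the object experiment of length $a$ for $W$ has $(r+\alpha,\ \mu+3a^{-1/3})$-lists.*

*The same holds for properties, with $b,\beta,n_2$ in place of $a,\alpha,n_1$.*

*Proof.* In the object experiment, let $\bar P_\eta$ be the law of the string $Y$ given $\eta$. Define
$$S=-\log\bar P_\eta(Y),\qquad\sigma(x)=E[S\mid\xi=x].$$
Lebesgue measure has no atoms. So we can choose $r\in[0,a]$ and $A$ of measure $\mu$ such that $\min(\sigma,a)\ge r$ on $A$ and $\min(\sigma,a)\le r$ off $A$. If $\mu=0$, take $A=\emptyset$ and $r=a$. Both claims are then trivial, so assume that $\mu>0$.

*(i)* Given $\eta$ and the event $\xi\in A$, the law of $Y$ is at most $\bar P_\eta/\mu$ pointwise. Hence
$$H(Y\mid\eta,\ \xi\in A)\ge E[S\mid\xi\in A]+\log\mu\ge r+\log\mu.$$

Now draw $\mathbf Y\sim P_W$ on the whole design. Let $Z$ record which objects have types in $A$. Obtain $\mathbf Y'\sim P_{W^A}$ by setting their outcomes to zero. Since $\mathbf Y'$ is a function of $(\mathbf Y,Z)$ and $H(Z)\le n_1$,
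$$H(W)\ge H(\mathbf Y'\mid Z)+H(\mathbf Y\mid\mathbf Y',Z)\ge H(W^A)-n_1+H(\mathbf Y\mid\mathbf Y',Z,(\eta_v)_v).$$
Given $Z$ and $(\eta_v)_v$, the strings of the objects are independent, and $\mathbf Y'$ reveals exactly those with types outside $A$. The last term is therefore at least $n_1\mu(r+\log\mu)\ge n_1(\mu r-1)$.

*(ii)* If $r=a$, use the set of all strings. Otherwise $\sigma\le r$ off $A$.

Let $S_i$ be defined like $S$, with coordinate $i$ omitted. Then $S-S_i=-\log\Pr(Y_i\mid Y_{-i},\eta)$. Because $z(\log z)^2\le3/2$ on $[0,1]$ and $Y_i$ is binary, $E(S-S_i)^2\le3$.

I use the Efron–Stein inequality in the following form. If $S$ is a square-integrable function of independent variables and $S_i$ does not depend on the $i$th of them, then $\operatorname{Var}S\le\sum_iE(S-S_i)^2$ (Boucheron, Lugosi, and Massart (2013), Theorem 3.1).

Given $\xi$, the pairs $(\eta_i,Y_i)$ are independent. Applying the inequality conditionally and averaging over $\xi$ gives $E(S-\sigma(\xi))^2\le3a$. By Chebyshev's inequality,
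$$\Pr(S>r+\alpha)\le\mu+3a/\alpha^2=\mu+3a^{-1/3}.$$
Take $\mathcal L(\eta)=\{y:\bar P_\eta(y)\ge2^{-r-\alpha}\}$. □

### D.2. The deletion procedure

We first choose the speeds at which the two sides are deleted. The convex set $\{(1-r/a,\,1-s/b):(r,s)\in F\}$ is disjoint from the open convex set $\{(p,q):p,q>0,\ pq>\Phi\}$. Separate them by a line. The second set is closed upward, so the normal vector $(\pi_1,\pi_2)$ pointing toward it is nonnegative. Normalize it so that $\max(\pi_1,\pi_2)=1$. The infimum of $\pi_1p+\pi_2q$ over the second set is $2\sqrt{\pi_1\pi_2\Phi}$. Therefore
$$\pi_1\frac ra+\pi_2\frac sb\ \ge\ B:=\pi_1+\pi_2-2\sqrt{\pi_1\pi_2\Phi}\qquad\text{for all }(r,s)\in F.\tag{D.2}$$
Moreover, for every $\tau\ge0$,
$$1-(1-\tau\pi_1)(1-\tau\pi_2)-\tau B=\Phi-\big(\sqrt\Phi-\tau\sqrt{\pi_1\pi_2}\big)^2\le\Phi.\tag{D.3}$$

Fix a kernel $W$ and let $J=\lceil a^{1/3}\rceil$. Starting from $W$, perform at most $J$ rounds of the following steps.

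1. Apply Lemma 6 to the objects of the current kernel, with $\mu=\pi_1/J$. Record the number $r$ and delete the set. Call the resulting kernel $W'$.
2. Apply Lemma 6 to the properties of $W'$, with $\mu=\pi_2/J$. Call the resulting number $s$.
3. If $(r+3\alpha,\ s+4\beta)\notin F$, stop with the kernel $W'$. Otherwise delete the set from step 2, which completes the round.

Sets deleted in different rounds may overlap. By Lemma 6(i) and (D.2), each completed round lowers the entropy by at least
$$\frac tJ\Big(\pi_1\frac ra+\pi_2\frac sb\Big)-2n\ \ge\ \frac tJ\big(B-7a^{-1/3}\big)-\frac{4t}a.\tag{D.4}$$

Suppose that all $J$ rounds are completed. Then $H(W)\ge tB-O(ta^{-1/3})$. Because $\max(\pi_1,\pi_2)=1$, inequality (D.3) at $\tau=1$ reads $1-B\le\Phi$. By (D.1),
$$D(P_W\|Q^*)\le t+8t/a-H(W)\le t\Phi+O(ta^{-1/3}),$$
as required.

From now on, suppose that the procedure stops after $\tau J$ completed rounds, with kernel $W'$ and numbers $r,s$. The deletion in the unfinished round raises the entropy by at most $2n_1$. So (D.4) gives
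$$H(W)-H(W')\ge t\tau B-O(ta^{-1/3}).$$

Draw types and outcomes $\mathbf Y\sim P_W$. Call a feature *deleted* if its type lies in a set deleted on its side. Let $M$ be the number of instances that involve a deleted feature. The deleted object types have measure at most $\tau\pi_1+1/J$, and the deleted property types have measure at most $\tau\pi_2$. Hence
$$EM\le t\big[1-(1-\tau\pi_1)(1-\tau\pi_2)+1/J\big].$$
By (D.3),
$$EM+H(W')-H(W)\le t\Phi+O(ta^{-1/3}).\tag{D.5}$$

### D.3. Categorizing the remaining types

Let $\delta=4a^{-1/3}$ and $g=\alpha-1$. By step 2, the property experiment for $W'$ has $(s+\beta,\delta)$-lists. The object experiment for $W'$ has $(r+\alpha+1,\delta)$-lists, obtained by adding the zero string to the lists from step 1.

The point $(r+3\alpha,s+4\beta)$ violates a constraint of $F$. Since $4\beta\ge\log a$, only two cases arise. In each, all objects receive one level $m_1$ and all properties receive one level $m_2$.

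*Case 1: $r+3\alpha<\log b$.* Take $m_1=\lceil r+2\alpha\rceil$ and $m_2=2b$. Then Lemma 5(a) applies. The number of occupied cells is at most
$$2^{m_1}n_2\le2^{1-\alpha}bn_2=2^{1-\alpha}t.$$

*Case 2: $r+3\alpha\ge\log b$ and $r+s+3\alpha+4\beta<\log t$.* Take $m_1=\lceil r+4\alpha\rceil$ and $m_2=\lceil s+2\beta\rceil$. Then $m_1\ge\log b+g$, so Lemma 5(b) applies. Since $\beta\ge\alpha$, the number of occupied cells is at most
$$2^{m_1+m_2}\le2^{2-\alpha}t.$$

In both cases, Lemmas 5 and 4 give a table $\rho'$ such that
$$D(P_{W'}\|P_{m,\rho'})=O(ta^{-1/3}\log a).\tag{D.6}$$
Because $m_1,m_2\ge2$, we may set $\rho'=1/2$ on every cell that involves level 1 without affecting (D.6).

### D.4. Conclusion

Let $m'$ be the random level map that sends deleted features to level 1 and otherwise agrees with $m$. Obtain $\mathbf Y'\sim P_{W'}$ from $\mathbf Y$ by setting to zero the $M$ outcomes that involve a deleted feature.

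Fix a realization of $m'$. Under $P_{m',\rho'}$, these $M$ coordinates are independent fair bits, independent of the rest. The rest have the same marginal law as under $P_{m,\rho'}$, and $\mathbf Y$ agrees with $\mathbf Y'$ on them. Hence
$$P_{m',\rho'}(\mathbf Y)\ge2^{-M}P_{m,\rho'}(\mathbf Y').$$

Lemma 3 holds for every level map and every outcome vector, so it applies to each realization of $(m',\mathbf Y)$. At most $2n$ occupied cells involve level 1. We can therefore take
$$N=2^{2-\alpha}t+2n=O(t/a).$$
Also $m_1=O(a)$ and $m_2=O(b)$, so
$$\sum_w\log(m'(w)+1)=O(n_1\log a+n_2\log b)=O(ta^{-1}\log a).$$
It follows that
$$-\log Q^*(\mathbf Y)\le M-\log P_{m,\rho'}(\mathbf Y')+O(ta^{-1/2}).$$
Take expectations and subtract $H(W)$. By (D.6) and (D.5),
$$D(P_W\|Q^*)\le EM+H(W')-H(W)+O(ta^{-1/3}\log a)\le t\Phi+O(ta^{-1/4}).$$
The bound is uniform in $W$, which completes the proof. □
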